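\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}

\title{SETH-Tight Bounds for Maximum Nash Welfare\\ with Identical Valuations and Few Distinct Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the exact maximization of Nash welfare when $m$ indivisible goods are divided among agents who share one additive valuation, and the goods have at most $k$ distinct values. Garg, Husi\'c, Murhekar and V\'egh solved this problem in time $m^{2k+O(1)}$, for symmetric and asymmetric agents alike. We determine how far their bound can be lowered, assuming the Strong Exponential Time Hypothesis (SETH).

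For symmetric agents, SETH rules out time $2^{2^{o(k)}}m^{(1-\delta)k}$ for every $\delta>0$. For asymmetric agents, it rules out time $O(m^{(1-\delta)k})$ for every fixed $k$ that is large enough in terms of $\delta$. Both bounds survive an extra factor polynomial in the unary length of the input. Up to such a factor, they are matched by an $m^k$ algorithm for arbitrary weights and a $2^{2^{O(k)}}$ algorithm for equal weights.

The symmetric lower bound also holds for Bin Packing with $m$ items of $k$ sizes. Under SETH, the exponent of the standard dynamic program for that problem is therefore asymptotically optimal, and the double-exponential lower bound known for binary multiplicities holds for unary input as well.
\end{abstract}

\section{Introduction}
A standard way to divide indivisible goods is to maximize the Nash welfare, the geometric mean of the agents' utilities weighted by their entitlements. The agents are called \emph{symmetric} if their entitlements are equal, and \emph{asymmetric} in general. Finding a maximum Nash welfare (MNW) allocation is NP-hard even when all agents have the same additive valuation, so exact algorithms need further structure.

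Garg, Husi\'c, Murhekar and V\'egh~\cite{GHMV} identified several tractable classes and asked which results for symmetric agents carry over to asymmetric ones. One of their classes consists of identical \emph{$k$-ary} valuations, under which the $m$ goods have at most $k$ distinct values. Their algorithm~\cite[Theorem~3]{GHMV} is a dynamic program over pairs of count vectors. It takes time $m^{2k+O(1)}$, whether or not the agents are symmetric. We ask how much of this exponent is necessary, and whether the answer depends on the entitlements.

The closest earlier results come from scheduling. Kouteck\'y and Zink~\cite{KZ} reduced Bin Packing with $b$ bins to makespan minimization on related machines with $3b$ job sizes. Their instances fill every machine exactly, so the reduction applies to asymmetric Nash welfare too. Combined with the bound of Bringmann, D\"urr and W\k{e}grzycki~\cite{BDW}, it excludes time $m^{o(k)}$ under the Exponential Time Hypothesis (ETH). It cannot certify an exponent above $k/3$, since Bin Packing with $b$ bins has a pseudopolynomial algorithm of exponent $b-1$.

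Less is known for symmetric agents. Bin Packing with $k$ item sizes is fixed-parameter tractable, both when the items are listed~\cite{GR,KZ} and when their multiplicities are written in binary~\cite{KK,JOS}. For binary multiplicities, Jansen, Ohnesorge and Pirotton~\cite{JOP} proved under ETH that the dependence on $k$ must be double exponential, following a related bound for integer cones~\cite{KLMPS}. Their instances have so many items that listing them takes longer than solving the original formula. Hence their bound does not apply to algorithms that may spend time polynomial in $m$. For such algorithms we are not aware of an earlier bound on the dependence on $k$ beyond the $2^{\Omega(k)}$ given by 4-Partition. Nguyen and Elbassioni~\cite{NE} prove that Nash welfare is NP-hard with three item types, but for binary multiplicities and non-identical valuations.

Our main contribution is a lower bound for symmetric agents. Under the Strong Exponential Time Hypothesis (SETH), an algorithm that lowers the exponent of $m$ to $(1-\delta)k$ must pay a factor $2^{2^{\Omega(k)}}$. This holds even if the values are written in unary. The same bound follows for Bin Packing, for makespan on identical machines, and for $p$-mean welfare with $p<1$. Our second result is that, under SETH, no factor depending on $k$ alone buys such a saving for asymmetric agents.

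We complement the lower bounds with two algorithms. The first lowers the exponent in~\cite{GHMV} from $2k$ to $k$, up to an additive constant. The second solves the symmetric case in time $2^{2^{O(k)}}$ times a polynomial. It adapts the method of Koana and Kumabe~\cite{KK}, and we include it to show that the double exponential is the right threshold. Thus the exponent $k$ can be removed at a double-exponential price when entitlements are equal, and under SETH it cannot be removed otherwise. Table~\ref{tab:results} collects the bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||c|c|}\hline
\textbf{Running time} & \textbf{Symmetric} & \textbf{Asymmetric}\\\hline\hline
Achieved in~\cite{GHMV} & $m^{2k}$ & $m^{2k}$\\\hline
Achieved here & $m^k$ and $2^{2^{O(k)}}$ \textbf{(Thms~\ref{thm:dp},~\ref{thm:fpt})} & $m^k$ \textbf{(Thm~\ref{thm:dp})}\\\hline
Excluded before, under ETH & $2^{o(k)}$ (4-Partition) & $m^{o(k)}$ \cite{KZ,BDW}\\\hline
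Excluded here, under SETH & $2^{2^{o(k)}}m^{(1-\delta)k}$ \textbf{(Thm~\ref{thm:sym})} & $f(k)\,m^{(1-\delta)k}$ \textbf{(Thm~\ref{thm:asym})}\\\hline
\end{tabular}
\caption{Exact MNW with identical $k$-ary valuations. Factors polynomial in the unary input length are omitted. The constant $\delta>0$ and the function $f$ are arbitrary.}\label{tab:results}
\end{table}

\section{Preliminaries}
\paragraph{Problem instance.}
There are $m$ goods and $n\le m$ agents. Agent $i$ has a weight $\eta_i$. All agents have the same additive valuation $v$, and the goods take at most $k$ distinct values under $v$. Values and weights are positive integers, and $U$ is the largest of them. A polynomial in the unary input length is thus a factor $(mU)^{O(1)}$. We write $\log$ for the logarithm to base 2.

\paragraph{Maximum Nash welfare.}
An \emph{allocation} is a partition $(B_1,\dots,B_n)$ of the goods. It is an MNW allocation if it maximizes $\prod_i v(B_i)^{\eta_i}$. We call it \emph{exact} if $v(B_i)=\eta_i$ for all $i$.

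\begin{lemma}\label{lem:exact}
If an exact allocation exists, then every MNW allocation is exact.
\end{lemma}
\begin{proof}
The total value of the goods is then $T=\sum_i\eta_i$. For every allocation, the weighted AM--GM inequality gives $\prod_i (v(B_i)/\eta_i)^{\eta_i/T}\le\sum_i v(B_i)/T=1$. Equality holds if and only if all ratios $v(B_i)/\eta_i$ are equal, that is, if and only if the allocation is exact.
\end{proof}

\paragraph{Complexity assumptions.}
Let $\sigma_w$ be the infimum of all $\sigma$ such that $w$-SAT on $N$ variables can be solved in time $O(2^{\sigma N})$. ETH states that $\sigma_3>0$, and SETH states that $\sup_w\sigma_w=1$~\cite{IP}. We use the Sparsification Lemma~\cite{IPZ,IP} in the following form. For all $w$ and $\gamma>0$ there is a constant $C$ such that any $w$-CNF on $N$ variables can be rewritten, in time $2^{\gamma N}N^{O(1)}$, as a disjunction of at most $2^{\gamma N}$ $w$-CNFs on the same variables, in each of which every variable occurs in at most $C$ clauses.

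\section{Lower Bound for Symmetric Agents}\label{sec:sym}
This section proves the following theorem.

\begin{theorem}\label{thm:sym}
Assume SETH. For all $\delta\in(0,1)$ and $c\ge1$ there is a $\kappa>0$ such that no algorithm finds an MNW allocation for symmetric agents with identical $k$-ary valuations in time
\[O\big(2^{2^{\kappa k}}\cdot m^{(1-\delta)k}\cdot(mU)^c\big).\]
\end{theorem}

The obvious starting point is the reduction of~\cite{JOP}. It writes a formula on $N$ variables into one large integer and builds a linear system with $O(\log N)$ unknowns whose solutions read pieces of that integer. It then merges the system into a single knapsack equation, so that each unknown becomes a type of good. We keep this outline. The obstacle is that we need $m^k\approx 2^N$. No unknown may then have much more than $N/k$ bits, and almost all types must be spent on storing a truth assignment. Moreover, the natural encoding of a sparse formula has $\Theta(N\log N)$ bits, more than all unknowns together can hold.

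We proceed in three steps. First, we turn satisfiability into a problem about sums of sparse vectors with $d$ coordinates of about $N/d$ bits each. Second, we show that a sparse nonnegative vector can be pinned down by $O(\log d)$ further unknowns, so that a coordinate costs only one type. Third, we store the formula in the \emph{coefficients} of the system, as a square table of $(N/d)$-bit entries. Reading an entry costs a number of unknowns proportional to the side of the table. When $d$ is a large multiple of $\log N$, all these extra unknowns amount to a small fraction of $d$.

\subsection{Key Definitions and Lemmas}
The first lemma is a vector form of the reduction from SAT to Subset Sum of Abboud, Bringmann, Hermelin and Shabtay~\cite{ABHS}. As in their work, consistency is checked by Behrend's construction~\cite{Behrend}.

\begin{lemma}\label{lem:vectors}
For all $w,C\ge 1$ and $\gamma\in(0,1)$ there is an integer $\lambda\ge2$ such that the following holds for all large $N$. Let $\varphi$ be a $w$-CNF on $N$ variables, each occurring in at most $C$ clauses. Let $\lambda\le d\le\sqrt N$ and $\ell=\lfloor(1+\gamma)N/d\rfloor$. In polynomial time we can compute $n\le N$ sets $X_1,\dots,X_n\subseteq\{0,\dots,2^\ell-1\}^d$ and a nonzero target $\tau\in\{0,\dots,2^\ell-1\}^d$ such that, with $X=\bigcup_iX_i$:
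\begin{enumerate}
\item[(a)] $|X_i|\le\lambda$ for all $i$, and the binary expansions of the coordinates of any $x\in X$ contain at most $\lambda$ ones in total;
\item[(b)] if $\varphi$ is satisfiable, then $\tau\in X_1+\dots+X_n$;
\item[(c)] if $\tau$ is a sum of $n$ vectors of $X$, with repetition allowed, then $\varphi$ is satisfiable.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r=\lceil8/\gamma\rceil$, let $q$ be a constant chosen below, and put $a=rq$ and $D=Ca$. Split the variables into $n=\lceil N/a\rceil$ blocks of size $a$, padding the last one with unused variables. Let each clause be owned by the block of its first variable. Let $\Gamma(i)$ be the set of blocks other than $i$ that meet a clause owned by $i$, and let $D_i=|\{j:i\in\Gamma(j)\}|$. At most $D$ clauses meet any block, so $|\Gamma(i)|\le wD$ and $D_i\le D$.

View an assignment to a block as a vector $\alpha\in\{0,\dots,2^q-1\}^r$. With $R=D2^q$, define its code
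\[F(\alpha)=\sum_{t=1}^r\alpha_tR^{t-1}+\|\alpha\|_2^2\,R^r<r4^qR^r.\]
Suppose that $F(\beta^1)+\dots+F(\beta^p)=pF(\alpha)$ for some $p\le D$. Neither side has a carry in its $r$ lowest base-$R$ digits. Hence $\sum_j\beta^j=p\alpha$ and $\sum_j\|\beta^j\|_2^2=p\|\alpha\|_2^2$, which gives $\sum_j\|\beta^j-\alpha\|_2^2=0$. Therefore
\begin{equation}\label{eq:behrend}
F(\beta^1)+\dots+F(\beta^p)=pF(\alpha)\text{ and }p\le D\quad\Longrightarrow\quad\beta^1=\dots=\beta^p=\alpha.
\end{equation}
Let $h=\lceil\log(Dr4^qR^r)\rceil$, so that $DF(\alpha)<2^h$ for all $\alpha$. As $q$ grows we have $h=(r+2)q+O(\log q)$. Since $r+2\le(1+\gamma/4)r$, we can fix $q$ so that $h+1\le(1+\gamma/2)a$.

Each block receives a \emph{field} of $h$ consecutive bits and a \emph{flag} of one bit. A coordinate holds either up to $\lfloor\ell/h\rfloor$ fields or up to $\ell$ flags. Since $\ell\ge\sqrt N$, for large $N$ the number of coordinates needed is at most
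\[\frac{n(h+1)}{\ell-h}+2\le(1+o(1))\,\frac{1+\gamma/2}{1+\gamma}\,d+2\le(1-\gamma/8)d+2.\]
This is at most $d$ if $\lambda\ge16/\gamma$. Unused bits are always zero. The target $\tau$ has every flag equal to $1$ and every field equal to $2^h-1$.

The set $X_i$ has one vector for each assignment $(\alpha^j)_{j\in\Gamma(i)\cup\{i\}}$ that satisfies the clauses owned by $i$. In this vector, flag $i$ is $1$, field $i$ is $2^h-1-D_iF(\alpha^i)$, and field $j$ is $F(\alpha^j)$ for $j\in\Gamma(i)$. Everything else is zero. Property (a) holds once $\lambda\ge2^{a(1+wD)}$ and $\lambda\ge1+h(1+wD)$. For (b), take the restrictions of a satisfying assignment.

For (c), consider the flags first. Each of the $n$ vectors adds one power of two to one flag coordinate, and these coordinates of $\tau$ contain $n$ ones in total. A sum of $p$ powers of two has at most $p$ ones, with equality only if the powers are distinct. So the powers added to each flag coordinate are distinct, and exactly one vector comes from each $X_i$.

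Let $\alpha^i$ be the assignment that the vector from $X_i$ gives to block $i$. The contributions to field $i$ add up to $2^h-1+\Delta_i$, where $\Delta_i$ is a sum of $D_i$ codes minus $D_iF(\alpha^i)$. In particular $|\Delta_i|<2^h$. A coordinate holding the fields $i_0,i_1,\dots$ gives the equation $\sum_p\Delta_{i_p}2^{ph}=0$. Reducing it modulo $2^h$ repeatedly shows that every $\Delta_i$ is zero. By~\eqref{eq:behrend}, all chosen vectors that assign block $i$ give it the assignment $\alpha^i$. Hence $(\alpha^1,\dots,\alpha^n)$ satisfies every clause.
\end{proof}

Next we express sets of vectors by linear equations. From now on, all unknowns range over the nonnegative integers, and
\[M=2^\ell d^{2\lambda}.\]
We index the $d$ coordinates by $0,\dots,d-1$ and write $e_j$ for the unit vectors.

\begin{definition}[Description]\label{def:description}
A \emph{description of size $s$} of a set $Y\subseteq\Z_{\ge0}^d$ is a system $A\binom{x}{y}=b$ in $d$ main unknowns $x$ and at most $s$ auxiliary unknowns $y$, such that:
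\begin{enumerate}
\item[(i)] there are at most $s$ equations, and all entries of $A$ and $b$ are integers in $[-M,M]$;
\item[(ii)] every solution has $x\in Y$;
\item[(iii)] every $x\in Y$ extends to a solution in which all entries of $y$ are at most $M$.
\end{enumerate}
\end{definition}

We build descriptions from three standard pieces, each with $O(1)$ equations and new unknowns. The equation $\beta+\bar\beta=1$ makes $\beta$ a \emph{bit}. The equation $y+y'=L$ imposes the bound $y\le L$. For a bit $\beta$ and an unknown $z$, the equations
\[y+y_1=z,\qquad y+y_2=M\beta,\qquad y_1+y_3=M\bar\beta\]
force $y$ to be the \emph{product} $\beta z$. If $z\le M$, they have a solution with all entries at most $M$. A \emph{selector} is a list of bits constrained to sum to $1$.

One product per coordinate would cost $\Theta(d)$ unknowns, which we cannot afford. The next lemma uses instead the classical fact that a sparse nonnegative vector is determined by a few of its moments (see, e.g.,~\cite{DT}).

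\begin{lemma}\label{lem:place}
Let $z_1,\dots,z_\lambda$ be unknowns, and let $j_1,\dots,j_\lambda$ be numbers given in binary by $\lceil\log d\rceil$ bits each. We can add $O(\lambda^2\log d)$ unknowns and equations, depending only on $d,\ell,\lambda$ and with coefficients in $[-M,M]$, that have the following property. Whenever $z_t<2^\ell$ and $j_t<d$ for all $t$, the new equations are solvable if and only if $x=\sum_tz_te_{j_t}$. In that case they are solvable with all new unknowns at most $M$.
\end{lemma}
\begin{proof}
Let $j_t=\sum_b2^b\beta_{t,b}$. Put $z_{t,0}=z_t$, and use products to impose $z_{t,p+1}=\sum_b2^b(\beta_{t,b}z_{t,p})$ for $0\le p<2\lambda$. This forces $z_{t,p}=j_t^pz_t\le M$, where $0^0=1$. Now add the equations
\[\sum_{j=0}^{d-1}j^px_j=\sum_{t=1}^\lambda z_{t,p}\qquad(0\le p\le2\lambda).\]
The vector $\sum_tz_te_{j_t}$ satisfies them. Conversely, they imply $\sum_jf(j)x_j=\sum_tf(j_t)z_t$ for every polynomial $f$ of degree at most $2\lambda$. Taking $f(j)=\prod_t(j-j_t)^2$ and using $x\ge0$ shows that $x$ vanishes outside $\{j_1,\dots,j_\lambda\}$. Taking the Lagrange polynomials of this set then gives $x_j=\sum_{t:j_t=j}z_t$.
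\end{proof}

Symmetric agents must all obey the same system, so that system has to describe the whole of $X$.

\begin{lemma}\label{lem:table}
For large $N$, a nonempty set $X$ produced by Lemma~\ref{lem:vectors} has a description of size $O(\sqrt{d\log N}+\log N)$, computable in polynomial time. The hidden constant depends only on $\lambda$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:vectors}(a), every vector of $X$ can be written as $\sum_{t=1}^\lambda c_t2^{p_t}e_{j_t}$ with $c_t\in\{0,1\}$, $p_t<\ell$ and $j_t<d$. Its \emph{record} lists the triples $(c_t,p_t,j_t)$ in binary and has $\rho=\lambda(1+\lceil\log\ell\rceil+\lceil\log d\rceil)=O(\log N)$ bits. For large $N$ we have $\ell\ge N/d\ge\sqrt N\ge\rho$. Let $W$ be the largest power of two with $W\rho\le\ell$, and let $g=\lceil\sqrt{|X|/W}\rceil$. Since $|X|\le\lambda N$ and $W>\ell/(2\rho)$,
\[g\le1+\sqrt{2\lambda\rho d}=O(\sqrt{d\log N}).\]
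Form a $g\times g$ table whose entries $T_{ab}<2^\ell$ are concatenations of $W$ records of vectors in $X$. Let every such record occur at least once, and fill spare positions with repetitions. The description has three parts.

\emph{Choosing an entry.} Take selectors $(\alpha_a)_{a\le g}$ and $(\beta_b)_{b\le g}$. Impose the linear equations $y_b=\sum_aT_{ab}\alpha_a$ for $b\le g$, and use $g$ products to impose $\omega_0=\sum_b\beta_by_b$. The possible values of $\omega_0$ are exactly the entries of the table.

\emph{Choosing a record.} As in~\cite{JOP}, we halve the entry repeatedly. For $i=1,\dots,\log W$, let $L_i=W\rho/2^i$, take a new bit $\theta_i$, and impose
\[\omega_{i-1}=2^{L_i}\omega_i^++\omega_i^-,\qquad\omega_i^-\le2^{L_i}-1,\qquad\omega_i=\theta_i\omega_i^++\bar\theta_i\omega_i^-.\]
The possible values of $\omega_{\log W}$ are exactly the records stored in $\omega_0$. One more equation expands $\omega_{\log W}$ into $\rho$ bits. These give $c_t$ and the binary digits of $p_t$ and $j_t$ for every $t$.

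\emph{Writing the vector.} We compute $z_t=c_t2^{p_t}$ digit by digit, again as in~\cite{JOP}. Let $p_t=\sum_b2^b\pi_b$ with $0\le b<\lceil\log\ell\rceil$. Starting from $\zeta_0=c_t$, impose $\zeta_{b+1}=\zeta_b+(2^{2^b}-1)(\pi_b\zeta_b)$. The last of these unknowns is $z_t$. Since $2^b<\ell$ and $p_t<\ell$, these coefficients and the values $\zeta_b$ are below $2^\ell$. Finally, Lemma~\ref{lem:place} forces $x=\sum_tz_te_{j_t}$.

In every solution, $x$ is thus the vector of a stored record. Conversely, every record can be chosen, and then all auxiliary unknowns are at most $M$. The size is $O(g+\lambda^2\log N)$.
\end{proof}

The last ingredient turns equations into goods, by the usual device of writing them as the digits of one number.

\begin{lemma}\label{lem:goods}
Let $A\in\Z^{r\times k'}$ and $b_1,\dots,b_n\in\Z^r$ have entries in $[-M,M]$. Let $\mu\in\Z_{\ge0}^{k'}$ satisfy $A\mu=\sum_ib_i$ and $S=\|\mu\|_1\ge1$. There is an explicit instance with $n$ agents, $m=nS$ goods, at most $k'+1$ values and $U\le(3MS)^{r+1}$ that has an exact allocation if and only if
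\begin{equation}\label{eq:split}
\mu=z^1+\dots+z^n\quad\text{for some }z^i\in\Z_{\ge0}^{k'}\text{ with }Az^i=b_i.
\end{equation}
If all $b_i$ are equal, then the agents are symmetric.
\end{lemma}
\begin{proof}
Let $R=3MS$, and set
\[u_j=R^r+\sum_{p=1}^rA_{pj}R^{p-1},\qquad\eta_i=SR^r+\sum_{p=1}^r(b_i)_pR^{p-1}.\]
There are $\mu_j$ goods of type $j$, each of value $u_j$, and $(n-1)S$ \emph{fillers} of value $R^r$. Each of the two sums over $p$ has absolute value at most $R^r/2$, so all values and weights lie in $[1,R^{r+1}]$. The total value of the goods is $\sum_i\eta_i$.

Consider a bundle with count vector $z\le\mu$ and $z_0$ fillers. Its value minus $\eta_i$ equals
\[(\|z\|_1+z_0-S)R^r+\sum_{p=1}^r(Az-b_i)_pR^{p-1}.\]
We have $|(Az-b_i)_p|\le MS+M<R$. The difference therefore vanishes if and only if $Az=b_i$ and $z_0=S-\|z\|_1$. So an exact allocation yields~\eqref{eq:split}. Conversely, given~\eqref{eq:split}, hand agent $i$ the goods counted by $z^i$ together with $S-\|z^i\|_1\ge0$ fillers. This uses exactly $(n-1)S$ fillers.
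\end{proof}

\subsection{The Reduction}
Fix $w$ and $\gamma\in(0,1)$. They determine $C$ through the Sparsification Lemma, and then $\lambda$ through Lemma~\ref{lem:vectors}. Algorithm~\ref{alg:reduction} has one further parameter, the number of values $k$. We do not know how many goods of the auxiliary types a solution needs, so we try all possibilities. The algorithm is stated in a form that also serves Section~\ref{sec:asym}.

\begin{algorithm}[h]
\caption{Deciding $w$-SAT with an MNW algorithm}\label{alg:reduction}
\textbf{Input:} A $w$-CNF on $N$ variables\\
\textbf{Output:} Whether it is satisfiable
\begin{algorithmic}[1]
\For{each formula $\varphi$ produced by the Sparsification Lemma}
\State Apply Lemma~\ref{lem:vectors} with $d=\lceil k/(1+\gamma)\rceil$. Skip $\varphi$ if some $X_i$ is empty.
\State\label{step:describe} Compute descriptions $(A,b_i)$ of size $s$, with one matrix $A$, of sets $Y_i$ with $X_i\subseteq Y_i\subseteq X$.
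\For{each $\mu=\binom{\tau}{y}$ with all entries of $y$ in $\{0,\dots,nM\}$ and $A\mu=\sum_ib_i$}
\State Build the instance of Lemma~\ref{lem:goods} and compute an MNW allocation.
\If{this allocation is exact} \Return satisfiable \EndIf
\EndFor
\EndFor
\State \Return unsatisfiable
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:time}
Let $\sigma\in[0,1]$ and $c\ge1$. Suppose that $k=O(\log N)$, that $d\ge\lambda$, and that Line~\ref{step:describe} can be carried out in polynomial time with $d+s+1\le k$. Then all instances built by Algorithm~\ref{alg:reduction} are $k$-ary. If each of them can be solved in time $2^{o(N)}m^{\sigma k}(mU)^c$, then $\sigma_w\le\sigma+6(c+1)\gamma$.
\end{lemma}
\begin{proof}
The instances have at most $d+s+1\le k$ values. Suppose that some $\varphi$ is satisfiable. By Lemma~\ref{lem:vectors}(b), $\tau=\sum_ix^i$ with $x^i\in X_i\subseteq Y_i$. Extend each $x^i$ to a solution $z^i$ of $Az^i=b_i$ with entries at most $M$. The algorithm tries $\mu=\sum_iz^i$, and for this $\mu$ it finds an exact allocation by Lemmas~\ref{lem:goods} and~\ref{lem:exact}. Conversely, an exact allocation writes $\tau$ as a sum of $n$ vectors of $X$, so $\varphi$ is satisfiable by Lemma~\ref{lem:vectors}(c). The algorithm is therefore correct.

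For the running time, let $\Lambda=3kn^2M$. Then $\log\Lambda=\ell+O(\log N)$, and since $d=O(\log N)$,
\[\Lambda^d\le2^{(1+\gamma)N+o(N)}.\]
We also have $k\le(1+\gamma)d$, and hence $s+1\le\gamma d$. For each $\varphi$ the algorithm tries at most $(nM+1)^s\le\Lambda^{\gamma d}$ vectors $\mu$. Each has $S\le knM$, so $m\le\Lambda$ and $U\le\Lambda^{2(s+1)}$. Consequently $m^{\sigma k}\le\Lambda^{(\sigma+\gamma)d}$ and $(mU)^c\le\Lambda^{3c\gamma d}$. Building an instance and checking the answer take time $mN^{O(1)}$, which is absorbed in these bounds. The total time is at most
\[2^{\gamma N+o(N)}\cdot\Lambda^{(\sigma+(2+3c)\gamma)d}\le2^{(\sigma+6(c+1)\gamma)N+o(N)}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Let $\sigma=1-\delta$. By SETH there is a $w$ with $\sigma_w>\sigma$. Choose $\gamma\in(0,1)$ with $\sigma+6(c+1)\gamma<\sigma_w$; this fixes $\lambda$. Let $k=\lceil K\log N\rceil$ for a constant $K\ge1$. In Line~\ref{step:describe}, take $Y_i=X$ for all $i$ and use the description from Lemma~\ref{lem:table}. All $b_i$ are then equal, so the agents are symmetric.

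The size of the description is $s=O(\sqrt{k\log N}+\log N)=O(k/\sqrt K)$, where the hidden constant does not depend on $K$. On the other hand, $k-d\ge\gamma k/2-1$. We can therefore fix $K$ so that $d+s+1\le k$ for all large $N$.

Set $\kappa=1/(4K)$. Since $k\le2K\log N$, we get $2^{2^{\kappa k}}\le2^{\sqrt N}$. By Lemma~\ref{lem:time}, an algorithm as in the theorem would give $\sigma_w\le\sigma+6(c+1)\gamma$, contrary to the choice of $\gamma$.
\end{proof}

\subsection{Extensions}
The proof used SETH only to find a $w$ with $\sigma_w>\sigma$. Under ETH, Theorem~\ref{thm:sym} therefore holds with $1-\delta$ replaced by any $\sigma\in[0,\sigma_3)$.

The proof also used the MNW algorithm only to decide whether the goods can be split into $n$ bundles of equal value. An algorithm for Bin Packing or for makespan on identical machines decides the same question. So does an algorithm that maximizes the $p$-mean welfare $(\frac1n\sum_iv(B_i)^p)^{1/p}$ for some $p\in[-\infty,1)$, since this mean equals the arithmetic mean only when all utilities are equal. As usual, $p=0$ and $p=-\infty$ denote the geometric mean and the minimum.

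\begin{corollary}\label{cor:packing}
Consider Bin Packing, makespan minimization on identical machines, or $p$-mean welfare maximization for symmetric agents with identical additive valuations and a fixed $p\in[-\infty,1)$. Let there be $m$ items with at most $k$ distinct sizes, and let all input numbers be integers at most $U$. Under SETH, none of these problems can be solved in time $2^{2^{o(k)}}m^{(1-\delta)k}(mU)^{O(1)}$ for any $\delta>0$. Under ETH, none can be solved in time $2^{2^{o(k)}}m^{o(k)}(mU)^{O(1)}$.
\end{corollary}

For comparison, the standard dynamic program for Bin Packing adds one item at a time and stores, for each count vector, the number of bins and the load of the last bin. It takes $O(m^k)$ arithmetic steps.

\section{Asymmetric Agents with Constantly Many Values}\label{sec:asym}
With unequal weights, the lower bound holds already for constant $k$.

\begin{theorem}\label{thm:asym}
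Assume SETH. For all $\delta\in(0,1)$ and $c\ge1$ there is a $k_0$ such that, for every fixed $k\ge k_0$, no algorithm finds an MNW allocation for asymmetric agents with identical $k$-ary valuations in time $O(m^{(1-\delta)k}(mU)^c)$.
\end{theorem}

In Section~\ref{sec:sym}, the number of values grew with $N$ because every agent had to search a common table and decode a record. Now the right-hand side $b_i$, which becomes the weight of agent $i$, can carry the set $X_i$ itself.

\begin{lemma}\label{lem:private}
Nonempty sets $X_1,\dots,X_n$ produced by Lemma~\ref{lem:vectors} have descriptions $(A,b_1),\dots,(A,b_n)$ of size $O(\lambda^2\log d)$ with a common matrix $A$. They can be computed in polynomial time.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:vectors}(a), we can list the vectors of $X_i$, with repetitions if necessary, as
\[\sum_{t=1}^\lambda z(i,a,t)\,e_{j(i,a,t)}\qquad(a=1,\dots,\lambda),\]
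where $0\le z(i,a,t)<2^\ell$ and $0\le j(i,a,t)<d$. Introduce unknowns $Z_{at}$ and $J_{at}$ with the equations $Z_{at}=z(i,a,t)$ and $J_{at}=j(i,a,t)$. The index $i$ enters only through these right-hand sides. Take a selector $(\alpha_a)_{a\le\lambda}$ and use products to impose
\[z_t=\sum_a\alpha_aZ_{at},\qquad j_t=\sum_a\alpha_aJ_{at}\qquad(t=1,\dots,\lambda),\]
where each $j_t$ is written with $\lceil\log d\rceil$ bits. Lemma~\ref{lem:place} then forces $x$ to be the selected vector. Any vector of the list can be selected with all auxiliary unknowns at most $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
Choose $\sigma$, $w$ and $\gamma$ as in the proof of Theorem~\ref{thm:sym}. In Line~\ref{step:describe}, take $Y_i=X_i$ and use Lemma~\ref{lem:private}. Then $s=O(\lambda^2\log k)$ independently of $N$, while $k-d\ge\gamma k/2-1$. So there is a $k_0$ such that $d\ge\lambda$ and $d+s+1\le k$ for all $k\ge k_0$. For any such fixed $k$, an algorithm as in the theorem would give $\sigma_w\le\sigma+6(c+1)\gamma$ by Lemma~\ref{lem:time}, a contradiction.
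\end{proof}

Reading the weights as speeds, an exact allocation is a schedule of makespan $1$. The same bound therefore holds for makespan minimization on uniformly related machines with $k$ job sizes.

\section{Matching Algorithms}
We first show that the exponent $(1-\delta)k$ in Theorems~\ref{thm:sym} and~\ref{thm:asym} cannot be replaced by $k$.

\begin{theorem}\label{thm:dp}
An MNW allocation for asymmetric agents with identical $k$-ary valuations can be found with $m^{k+O(1)}$ arithmetic operations, comparisons and exponentiations. For integer values and weights at most $U$, this takes time $m^k(mU)^{O(1)}$.
\end{theorem}

We keep the recurrence of~\cite{GHMV} and evaluate it faster. The tools are multidimensional divide-and-conquer~\cite{Bentley} and the search for row maxima in a monotone matrix~\cite{SMAWK}.

\begin{proof}
We may assume that there are exactly $k$ values $u=(u_1,\dots,u_k)$, with multiplicities $\mu_j\ge1$. Let $\mathcal B=\{x\in\Z^k:0\le x\le\mu\}$. By AM--GM, $|\mathcal B|\le\prod_j2\mu_j\le(2m/k)^k$. Let $F_0(0)=1$ and $F_0(x)=0$ for $x\ne0$, and define
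\[F_i(x)=\max_{y\in\mathcal B,\ y\le x,\ y\ne x}F_{i-1}(y)\,(u\cdot x-u\cdot y)^{\eta_i},\]
where an empty maximum is $0$. Then $F_n(\mu)$ is the optimal Nash product, and the maximizers yield an MNW allocation.

Two integers $0\le a\le b\le\mu_j$ are either equal or lie in the left and right halves of some dyadic interval. So the relation $a\le b$ is a union of products $I\times J$, where $I=J$ is a singleton or $I$ and $J$ are the halves of a dyadic interval, cut off at $\mu_j$. Each integer takes part in at most $L=\log m+2$ of these products. Choose one nonempty product in each coordinate, not all of the first kind. This writes the relation ``$y\le x$ and $y\ne x$'' on $\mathcal B$ as a union of products $\mathcal Y\times\mathcal X$ with
\[\sum(|\mathcal Y|+|\mathcal X|)\le|\mathcal B|L^k\le m^k(2L/k)^k\le m^k\exp(2L/e)=O(m^{k+2}).\]

Fix one product and sort both sides by value. Let $y$ precede $y'$ in $\mathcal Y$. For $x\in\mathcal X$ we have $u\cdot x>u\cdot y'\ge u\cdot y$, and $y'$ is at least as good as $y$ for $x$ if and only if
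\[F_{i-1}(y')\Big(\frac{u\cdot x-u\cdot y'}{u\cdot x-u\cdot y}\Big)^{\eta_i}\ge F_{i-1}(y).\]
The left side is nondecreasing in $u\cdot x$. Hence the position of the last maximizer in $\mathcal Y$ is nondecreasing along $\mathcal X$. Find this maximizer for the middle element of $\mathcal X$, split $\mathcal Y$ there, and recurse on both halves. This gives all maxima with $O((|\mathcal X|+|\mathcal Y|)\log|\mathcal B|)$ evaluations.

Summing over all products and all $n\le m$ agents gives $m^{k+O(1)}$ operations. All numbers have $O(nU\log(mU))$ bits, which gives the time bound.
\end{proof}

Next we show that the double exponential in Theorem~\ref{thm:sym} is of the right order, so that Theorem~\ref{thm:asym} fails for symmetric agents.

\begin{theorem}\label{thm:fpt}
An MNW allocation for symmetric agents with identical $k$-ary valuations can be found in time $2^{2^{O(k)}}(m+\log U)^{O(1)}$.
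\end{theorem}

We claim no new technique here. The proof combines the support bound of Eisenbrand and Shmonin~\cite{ES} with the residue classes of Koana and Kumabe~\cite{KK}. See~\cite{JOS} for closely related work on integer cones with convex costs.

We use the following facts about a polytope in $\R^D$ that is defined by inequalities of encoding length at most $\phi$ and is given by a separation oracle. Lenstra's algorithm finds an integer point in it, or reports that there is none, with $2^{D^{O(1)}}\phi^{O(1)}$ time and oracle calls~\cite{GLS,Dadush}. Separation and linear optimization are polynomially equivalent for such polytopes, and a given point can be written as a convex combination of at most $D+1$ vertices in oracle-polynomial time~\cite[Chapter~6]{GLS}.

\begin{proof}
Let $u$ and $\mu$ be as above, and assume that $T=u\cdot\mu\ge2$. Put $H=8nT^{n+2}$. For $z\in\{1,\dots,T\}$, let $G(z)$ be an integer with $|G(z)-H\ln z|\le1$, computed by a fixed polynomial-time procedure. The second differences of $G$ are at most $4-H/T^2<0$, so its piecewise linear extension is concave. Distinct positive products of $n$ utilities are integers at most $T^n$, so their natural logarithms differ by at least $T^{-n}$. As $HT^{-n}>2n$, it suffices to maximize $\sum_iG(v(B_i))$ over allocations with nonempty bundles.

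Let $D=k+1$ and
\[P=\{(x,y)\in\R^k\times\R:\ 0\le x\le\mu,\ u\cdot x\ge1,\ -1\le y\le G(u\cdot x)\}.\]
This polytope has inequalities of polynomial length. We can separate over it by evaluating $G$ at the integers next to $u\cdot x$. By binary search on an integer $Y$, it is enough to find $n$ integer points of $P$ whose sum lies in $\{\mu\}\times[Y,\infty)$, if they exist.

Among all such lists of points, take one with the least sum of squared norms. Two distinct points that agree modulo $2$ could be replaced by two copies of their midpoint, so the list has $J\le2^D$ distinct points. We guess $J$ and the residues $r_1,\dots,r_J\in\{0,\dots,D-1\}^D$ of these points modulo $D$. There are $2^{2^{O(k)}}$ guesses. Let $P_r$ be the convex hull of $P\cap(r+D\Z^D)$. For the right guess, the following system has a solution in integers $\nu_j$ and integer vectors $z_j$:
\begin{equation}\label{eq:fpt}
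\nu_j\ge1,\qquad z_j\in\nu_jP_{r_j},\qquad\sum_j\nu_j=n,\qquad\sum_jz_j\in\{\mu\}\times[Y,\infty).
\end{equation}
Lenstra's algorithm in dimension $D$ optimizes over $P_r$, and hence lets us separate over it. The vertices of $P_r$ have polynomial length, and so do its facets. A valid inequality $a\cdot p\le b$ for $P_{r_j}$ gives the linear inequality $a\cdot z_j\le b\nu_j$. Thus~\eqref{eq:fpt} defines a polytope in dimension $2^{O(k)}$ with a separation oracle, and Lenstra's algorithm solves it within the claimed time.

It remains to split an integer vector $z\in\nu P_r$ into $\nu$ integer points of $P$. Write $P_r=r+DQ$, where $Q$ has integer vertices. Compute $z-\nu r=\sum_{t=0}^D\theta_tq_t$ with vertices $q_t$ of $Q$, $\theta_t\ge0$ and $\sum_t\theta_t=\nu D$. Take $\lfloor\theta_t\rfloor$ copies of each $q_t$. The remainder is an integer vector $q^*\in\nu_0Q$, where $\nu_0=\sum_t(\theta_t-\lfloor\theta_t\rfloor)$ is an integer at most $D$. Group $q^*$ with $D-\nu_0$ of the copies, and divide the other copies into $\nu-1$ groups of $D$. Adding $r$ to the sum of each group gives $\nu$ integer points of $P_r\subseteq P$ with sum $z$.
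\end{proof}

\section{Discussion}
We studied how far the exact algorithm of Garg et al.\ for identical $k$-ary valuations can be improved. Its exponent can be halved, from $2k$ to $k$. Under SETH, no further constant fraction can be saved for asymmetric agents once $k$ is large. For symmetric agents, saving any further constant fraction costs a factor double exponential in $k$, and a factor of that form already removes the exponent altogether.

Three questions remain. First, our threshold $k_0$ is very large, and we do not know the best exponent for small $k$, or whether it is $k-O(1)$ in general. Second, our symmetric instances use values as large as $m^{\varepsilon k}$ for a small constant $\varepsilon$, and we do not know the complexity when $U$ is bounded by a fixed polynomial in $m$. Third, it would be interesting to find the best constant $\kappa$ in Theorem~\ref{thm:sym} as a function of $\delta$ and $c$.

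\begin{thebibliography}{99}
\bibitem{ABHS} A.~Abboud, K.~Bringmann, D.~Hermelin, and D.~Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. In \emph{SODA}, 2019.
\bibitem{SMAWK} A.~Aggarwal, M.~Klawe, S.~Moran, P.~Shor, and R.~Wilber. Geometric applications of a matrix-searching algorithm. \emph{Algorithmica}, 2, 1987.
\bibitem{Behrend} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA}, 32, 1946.
\bibitem{Bentley} J.~L. Bentley. Multidimensional divide-and-conquer. \emph{Commun. ACM}, 23, 1980.
\bibitem{BDW} K.~Bringmann, A.~D\"urr, and K.~W\k{e}grzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.
\bibitem{Dadush} D.~Dadush. \emph{Integer Programming, Lattice Algorithms, and Deterministic Volume Estimation}. PhD thesis, Georgia Institute of Technology, 2012.
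\bibitem{DT} D.~L. Donoho and J.~Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. \emph{Proc. Natl. Acad. Sci. USA}, 102, 2005.
\bibitem{ES} F.~Eisenbrand and G.~Shmonin. Carath\'eodory bounds for integer cones. \emph{Oper. Res. Lett.}, 34, 2006.
\bibitem{GHMV} J.~Garg, E.~Husi\'c, A.~Murhekar, and L.~V\'egh. Tractable fragments of the maximum Nash welfare problem. arXiv:2112.10199, 2021.
\bibitem{GR} M.~X. Goemans and T.~Rothvoss. Polynomiality for bin packing with a constant number of item types. \emph{J. ACM}, 67, 2020.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J. Comput. Syst. Sci.}, 62, 2001.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63, 2001.
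\bibitem{JOP} K.~Jansen, F.~Ohnesorge, and L.~Pirotton. A tight double-exponential lower bound for high-multiplicity bin packing. arXiv:2512.02691, 2025.
\bibitem{JOS} K.~Jansen, F.~Ohnesorge, and B.~Schumacher. A constructive FPT algorithm for integer cone optimization with convex costs. arXiv:2609.31328, 2026.
\bibitem{KK} T.~Koana and S.~Kumabe. High-multiplicity bin packing is FPT. arXiv:2609.16923, 2026.
\bibitem{KZ} M.~Kouteck\'y and J.~Zink. Complexity of scheduling few types of jobs on related and unrelated machines. arXiv:2009.11840, 2020.
\bibitem{KLMPS} \L.~Kowalik, A.~Lassota, K.~Majewski, M.~Pilipczuk, and M.~Soko\l{}owski. Detecting points in integer cones of polytopes is double-exponentially hard. In \emph{SOSA}, 2024.
\bibitem{NE} T.~T. Nguyen and K.~Elbassioni. Maximizing $p$-mean social welfare in the high-multiplicity setting: few agent types and few item types. arXiv:2610.04417, 2026.
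\end{thebibliography}
\end{document}
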